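# SEQUENTIAL BREGMAN SPLITTING WITHOUT CONCAVITY: AN ERGODIC THEOREM FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential splitting with Bregman distance for pseudomonotone equilibrium problems in $\mathbb R^n$, without concavity, monotonicity, or paramonotonicity. The component bifunctions are locally Hölder continuous and convex in the second argument, the Bregman function is strongly convex with locally Lipschitz gradient, and the steps vanish and are not summable. We prove that every bounded run determines a point which solves all the problems generating that run. We deduce that one rule for weighting past iterates, independent of the bifunction, yields averages whose distance to the solution set tends to zero. No efficiency is claimed for this rule. The proof rests on an explicit description of a solution in terms of any finite, balanced, and connected family of affine minorants.

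**Keywords.** Accuracy certificate; Bregman distance; Ergodic convergence; Pseudomonotone equilibrium problems; Splitting algorithm.

## 1. Introduction

Given a nonempty, closed, and convex set $C\subset\mathbb R^n$ and a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem (EP) asks for $\bar x\in C$ with
$$f(\bar x,y)\ge 0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is written $S(f,C)$. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a variational inequality; see [1] for other instances.

Pseudomonotone problems can be solved by extragradient methods [2], whose subproblems involve the whole of $f$. For $f=f_1+f_2$, Hai and Vinh [3] used one proximal step for each component. Ansari, Raju, and Babu [4] introduced a Bregman distance $d_\psi$ into this method, in Hilbert space:
$$\begin{cases}y^k=\operatorname*{argmin}_{y\in C}\{\lambda_kf_1(x^k,y)+\tfrac12d_\psi(y,x^k)\},\\ x^{k+1}=\operatorname*{argmin}_{y\in C}\{\lambda_kf_2(y^k,y)+\tfrac12d_\psi(y,y^k)\}.\end{cases}\tag{1.2}$$
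The iterates may cycle, so both papers return the averages
$$\sum_{j\le k}\lambda_jx^j\Big/\sum_{j\le k}\lambda_j.\tag{1.3}$$

The theorems of [3, 4] are stated for pseudomonotone $f$, but they also require $f(\cdot,y)$ to be concave. For a variational inequality with continuous $F$, concavity gives
$$\langle F(x),y-x\rangle\le\lim_{t\downarrow0}t^{-1}f(y+t(x-y),y)=\langle F(y),y-x\rangle,$$
so it forces $F$ to be monotone. Monotonicity also underlies the ergodic theorems of Bruck [5] and Passty [6], their versions for splitting and mirror descent [7, 8], and the accuracy certificates of [9]. Convergence of the iterates themselves is known under paramonotonicity [7, 10]. Under the Minty condition, the method of [11] does not rely on averaging.

The obstacle is that pseudomonotonicity survives multiplication of $F$ by a positive function. Such a factor preserves the solutions but changes the time spent on each part of a cycle, so (1.3) fails (Example 5.1). For a nonquadratic $\psi$, the Bregman–Chebyshev center of a cycle can fail too (Example 5.2). It is therefore unclear whether the iterates contain enough information to locate a solution.

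In this paper, we show that they do. There are three results.

1. Let $f$ be continuous, pseudomonotone, convex in its second argument, and zero on the diagonal. Any finite family of affine minorants of $f$ which is balanced and connected determines a solution explicitly (Theorem 3.1).
2. Under Assumptions 2.1 and 4.1, every bounded run of (1.2) produces such a family. Hence all problems generating the run have a common solution (Theorem 4.1).
3. Under the same assumptions, weights chosen from the past iterates, with no access to $f$, give averages $z^k$ with $\operatorname{dist}(z^k,S(f,C))\to0$ for every bounded run (Theorem 4.2).

We work in finite dimension and assume Hölder continuity jointly in the two arguments. The weights in the third result come from a semi-infinite feasibility problem, and we give no rate. We obtain convergence to one point when the solution is unique, and to the solution set otherwise. The latter corresponds to Steps 1 and 2 of the proof of [4, Theorem 3.1]. Step 4 of that proof requires the modulus of strong convexity of $\psi$ to be at least twice the Lipschitz constant of $\nabla\psi$, which is impossible if $C$ has two points.

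Several ingredients come from earlier work. Balanced families are exact accuracy certificates in the sense of [9]. Positive multiples of skew-symmetric affine maps appear in the study of pseudoaffine maps [12]. Recovering multipliers from inequalities along walks goes back to Afriat [13], and rescaling finite data to make them monotone was studied by John [14]. Limit curves of iterates are standard in stochastic approximation [15]. The main new tool is Lemma 3.2, which extracts a product inequality from the sign condition defining pseudomonotonicity.

Section 2 fixes the notation. Section 3 treats finite families of minorants, and Section 4 applies them to (1.2). Section 5 contains examples.

## 2. Preliminaries

**2.1. Basic definitions and results.** A bifunction is pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$. Equivalently,
$$f(x,y)>0\ \Longrightarrow\ f(y,x)<0.\tag{2.1}$$
Let $\mathscr E(C)$ be the class of continuous pseudomonotone bifunctions on $C$ such that $f(x,x)=0$ and $f(x,\cdot)$ is convex for each $x$. Let $\overline{\mathscr E}(C)$ consist of the limits, uniform on bounded sets, of sequences in $\mathscr E(C)$. Its members are continuous, convex in the second argument, and zero on the diagonal. They need not be pseudomonotone, but they satisfy
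$$f(x,y)>0\ \Longrightarrow\ f(y,x)\le0.\tag{2.2}$$
We write $\operatorname{ri}$ for the relative interior and $P_V$ for the orthogonal projection onto a subspace $V$.

The first lemma is a case of Ky Fan's inequality.

**Lemma 2.1.** [16] *If $f\in\overline{\mathscr E}(C)$ and $Q\subset C$ is nonempty, compact, and convex, then $S(f,Q)\neq\emptyset$.*

**Lemma 2.2.** *Let $f\in\overline{\mathscr E}(C)$, let $Q\subset C$ be convex, and let $y\in S(f,Q)\setminus S(f,C)$. If $z\in C$ and the segment $[y,z]$ meets the interior of $Q$ relative to $C$, then $f(y,z)>0$.*

*Proof.* Let $z'$ be a point of the segment in that interior. If $f(y,z')=0$, then $z'$ is a local, hence global, minimizer of $f(y,\cdot)$ on $C$, and $y\in S(f,C)$. Thus $f(y,z')>0$. Convexity and $f(y,y)=0$ give $f(y,z)>0$. □

**2.2. Basics of Bregman distance.** The following assumption is in force throughout.

**Assumption 2.1.** The function $\psi$ is differentiable on an open set containing $C$ and $\beta$-strongly convex on $C$. Its gradient is Lipschitz continuous on bounded subsets of $C$.

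The Bregman distance $d_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$ then satisfies $d_\psi(y,x)\ge\frac\beta2\|y-x\|^2$ on $C$. If $\phi$ is convex and continuous on $C$ and $x\in C$, then $\phi+\frac12d_\psi(\cdot,x)$ has a unique minimizer $x^+$ on $C$. The optimality condition and the three point identity give
$$d_\psi(y,x^+)\le d_\psi(y,x)+2\big(\phi(y)-\phi(x^+)\big),\quad\forall y\in C.\tag{2.3}$$

## 3. Balanced Systems and their Centers

**Definition 3.1.** A *system* on $C$ is a family $(x_i,\ell_i,\mu_i)$, $1\le i\le N$, where $x_i\in C$, $\ell_i$ is an affine function with $\ell_i(x_i)=0$, and $\mu_i>0$. With $M_{ij}=\ell_i(x_j)$, we require it to be

(a) *balanced*: $\sum_i\mu_i\ell_i\ge0$ on $C$;

(b) *connected*: the directed graph with an arc $j\to i$ whenever $M_{ij}>0$ is strongly connected.

The system *supports* $f$ if $\ell_i\le f(x_i,\cdot)$ on $C$ for every $i$. Put
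$$K=\operatorname{conv}\{x_1,\dots,x_N\},\qquad Z=\{y\in K:\ell_i(y)=0\ \text{for all } i\}.$$
The system is *skew* if there are $g_i>0$ such that the matrix $(M_{ij}/g_i)$ is skew-symmetric. In that case its *center* is
$$c=\sum_i\mu_ig_ix_i\Big/\sum_i\mu_ig_i.\tag{3.1}$$
If the system is not skew, every point of $Z$ is called a center.

By (b), the $g_i$ are unique up to a common factor. Replacing $(\ell_i,\mu_i)$ by $(\ell_i/g_i,\mu_ig_i)$ makes $M$ skew-symmetric. Then $\mu^\top M\ge0$ and $\mu^\top M\mu=0$ imply $M\mu=0$, so the point (3.1) lies in $Z\cap\operatorname{ri}K$.

Write $\sigma(y)=\max_i\ell_i(y)$. By (a), $\sigma\ge0$ on $C$, and there is a constant $\kappa$ such that
$$|\ell_i(y)|\le\kappa\,\sigma(y),\quad\forall y\in C,\ \forall i.\tag{3.2}$$

We use homogeneous coordinates. Identify $x\in C$ with $(x,1)$ and put $\widehat C=\{t(x,1):t>0,\ x\in C\}$. For $z\in\widehat C$, let $[z]$ be the point of $C$ on its ray. Affine functions become linear functionals. A *cut* of $f$ is a pair $(x,\ell)$ with $x\in\widehat C$, $\ell$ linear, $\ell(x)=0$, and
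$$z\in\widehat C,\ \ell(z)>0\ \Longrightarrow\ f([x],[z])>0.$$
Either member of a cut may be multiplied by a positive number. The pairs $(x_i,\ell_i)$ of a supporting system are cuts.

**Lemma 3.1.** *For $f\in\overline{\mathscr E}(C)$, there is a relation $\succ$ on $\widehat C$, unchanged by positive scaling of either side, with the following properties.*

(D1) *The set $\{z:z\succ w\}$ is open in $\widehat C$ and does not contain $w$.*

(D2) *If $(x,\ell)$ is a cut and $\ell(z)>0$, then $z\succ x$.*

(D3) *If $z\succ w$ and $z\succ w'$, then $z\succ w+w'$.*

(D4) *If $z+\alpha w\succ w$ for some $\alpha>0$, then $z\succ w$.*

(D5) *If $(x,\ell)$ is a cut and $x\succ w$, then $\ell(w)\le0$. In particular, for two cuts, $\ell'(x)>0$ implies $\ell(x')\le0$.*

*Proof.* For $g\in\mathscr E(C)$, write $z\succ_gw$ if $g([z],\cdot)$ is negative somewhere on the segment from $[z]$ to $[w]$. By convexity, it is then negative at all points of the segment near $[z]$, other than $[z]$. Hence $\succ_g$ is irreflexive and satisfies (D3).

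Suppose that $z+\alpha w\succ_gw$, and put $u=[z+\alpha w]$. The convex function $g(u,\cdot)$ vanishes at $u$ and takes a negative value on the side of $[w]$. Thus $g(u,[z])>0$, and $g([z],u)<0$ by (2.1). So $\succ_g$ satisfies (D4).

Fix $g_k\in\mathscr E(C)$ converging to $f$. Define $z\succ w$ to mean that, for some neighborhood $U$ of $z$ in $\widehat C$ and some $k_0$, we have $z'\succ_{g_k}w$ for all $z'\in U$ and $k\ge k_0$. Then (D1), (D3), and (D4) hold. Property (D2) follows from continuity, uniform convergence, and (2.1).

Finally, suppose that $x\succ w$ and $\ell(w)>0$. For small $\alpha>0$, the point $z=x+\alpha w$ satisfies $z\succ w$ and $z\succ x$. Then $z\succ z$, which is impossible. This proves (D5). □

The next lemma concerns a cycle of cuts in which one link is much stronger than the others. Cuts may be repeated along the cycle.

**Lemma 3.2.** *Let $f\in\overline{\mathscr E}(C)$, $m\ge1$, and $\theta\ge0$. For $\nu\in\mathbb N$, let $(x_j^\nu,\ell_j^\nu)$, $0\le j\le m+1$, be cuts with*
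$$R_\nu:=\ell_0^\nu(x_{m+1}^\nu)\to+\infty,\qquad\liminf_{\nu}\ \ell_{m+1}^\nu(x_0^\nu)/R_\nu\ge-\theta.$$
*Suppose that all the other numbers $\ell_i^\nu(x_j^\nu)$ have finite limits $A_{ij}$, and that $A_{j+1,j}>0$ for $0\le j\le m$. Then*
$$\prod_{j=0}^mA_{j+1,j}\le\theta\prod_{j=0}^m|A_{j,j+1}|.$$

*Proof.* Fix $\delta>0$ and put
$$p_j=A_{j,j-1},\qquad q_j=|A_{j,j+1}|+\delta,\qquad T=\frac{p_1\cdots p_m}{q_0\cdots q_m}.$$
For $\eta\in(0,1)$, define
$$t_j=T\eta^{m-j},\qquad u_{m+1}=1,\qquad u_j=\frac{u_{j+1}q_j}{\eta p_j}\quad(2\le j\le m),\qquad\alpha=\frac{u_2q_1}{p_1}.$$
Then $\alpha t_1=1/q_0$. Omitting the index $\nu$, define points of $\widehat C$ by
$$w_j=x_0+R\sum_{i=1}^jt_ix_i\quad(0\le j\le m),$$
$$z_{m+1}=x_{m+1},\qquad z_j=z_{j+1}+\frac{u_j}{Rt_j}w_j\quad(2\le j\le m),\qquad z_1=z_2+\alpha w_1.$$

For $1\le i\le m$ and $2\le j\le m+1$, since $u_{k+1}=O(\eta u_k)$, we have
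$$\lim_\nu\ell_i(z_j)=A_{i,m+1}+\sum_{k=j}^mu_k\sum_{l=1}^k\eta^{k-l}A_{il}=u_j\big(A_{ij}+O(\eta)\big).$$
Moreover, $\ell_j(z_j-z_{j+1})$ tends to $u_j(\eta p_j+O(\eta^2))$ if $2\le j\le m$, and to $\alpha p_1$ if $j=1$. Therefore
$$\lim_\nu\ell_j(z_j)=u_{j+1}\big(A_{j,j+1}+q_j+O(\eta)\big),\quad1\le j\le m,$$
which is positive for small $\eta$. Since $\ell_0(z_2)-R$ is bounded in $\nu$, we also have
$$\lim_\nu\ell_0(z_1)/R=1+\alpha t_1A_{01}=1+A_{01}/q_0>0.$$

Thus, for small $\eta$ and large $\nu$, (D2) gives $z_1\succ w_0$ and $z_j\succ x_j$ for $1\le j\le m$. If $z_j\succ w_{j-1}$, then $z_j\succ w_j$ by (D3), and $z_{j+1}\succ w_j$ by (D4). By induction, $x_{m+1}\succ w_m$. Hence $\ell_{m+1}(w_m)\le0$ by (D5). Dividing by $R$ and letting $\nu\to\infty$ yields
$$T\big(p_{m+1}+O(\eta)\big)\le\theta.$$
Letting $\eta\to0$ gives $p_1\cdots p_{m+1}\le\theta q_0\cdots q_m$. Now let $\delta\to0$. □

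**Lemma 3.3.** *If a system supports some $f\in\mathscr E(C)$, then $Z\cap\operatorname{ri}K\ne\emptyset$.*

*Proof.* If $y\in S(f,K)$, then $\ell_i(y)\le f(x_i,y)\le0$ for all $i$. By (3.2) and Lemma 2.1, $\emptyset\ne S(f,K)\subset Z$.

Suppose that the convex set $Z$ misses $\operatorname{ri}K$. Then there is an affine function $s\ge0$ on $K$ which vanishes on $Z$ but not on all of $K$. Let $\varepsilon>0$ be smaller than every positive value $s(x_i)$, and take $y_\varepsilon\in S(f,K\cap\{s\ge\varepsilon\})$.

Since $y_\varepsilon\notin Z$, we have $\sigma(y_\varepsilon)>0$ and $y_\varepsilon\notin S(f,K)$. Lemma 2.2, applied on $K$, shows that $s(y_\varepsilon)=\varepsilon$ and that $(y_\varepsilon,s-\varepsilon)$ is a cut of $f$ on $K$. By (D5), $\ell_j(y_\varepsilon)\le0$ whenever $s(x_j)>0$.

Along a sequence $\varepsilon\to0$, all ratios $\ell_j(y_\varepsilon)/\sigma(y_\varepsilon)$ converge, and the ratio equals $1$ for a fixed index $i_1$. Then $s(x_{i_1})=0$. Choose a path $i_1\to\dots\to i_{m+1}$ on which $s$ is positive only at the last vertex. Apply Lemma 3.2 on $K$ to the cut
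$$\big(y_\varepsilon/\sigma(y_\varepsilon),\ (s-\varepsilon)/\varepsilon\big),$$
followed by the cuts of this path. The first functional equals $-1$ at $x_{i_1},\dots,x_{i_m}$ and tends to $+\infty$ at $x_{i_{m+1}}$. All remaining entries converge, so we may take $\theta=0$. The lemma then says that a positive product is at most zero, a contradiction. □

We now prove that the center is a solution. The extension to $\overline{\mathscr E}(C)$ is needed in Theorem 4.2.

**Theorem 3.1.** *Suppose that a system supports some member of $\mathscr E(C)$. Then it has a center, and every center belongs to $S(f,C)$ for every $f\in\overline{\mathscr E}(C)$ that the system supports.*

*Proof.* The case $N=1$ is immediate from balance, so let $N\ge2$. By Lemma 3.3, $Z\cap\operatorname{ri}K$ is nonempty, and hence dense in $Z$. Since $S(f,C)$ is closed, it suffices to treat a center $c\in Z\cap\operatorname{ri}K$. In the skew case, normalize so that $M=-M^\top$, $\sum_i\mu_i=1$, and $c=\sum_i\mu_ix_i$.

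Suppose that $c\notin S(f,C)$. Choose $\rho>0$ such that the closed ball of radius $2\rho$ about $c$ contains no solution. We reach a contradiction in four steps.

STEP 1. We construct cuts near $c$.

Let $V$ be the direction space of $\operatorname{aff}K$. For $0<\varepsilon\le1$, let $\langle\cdot,\cdot\rangle_\varepsilon$ be the inner product with
$$\|u\|_\varepsilon^2=\|P_Vu\|^2+\varepsilon^{-2}\|u-P_Vu\|^2.$$
For $r\in[\rho,2\rho]$, let $y=y_{\varepsilon,r}$ solve the EP on $\{z\in C:\|z-c\|_\varepsilon\le r\}$. Then $y\notin S(f,C)$, and Lemma 2.2 forces $\|y-c\|_\varepsilon=r$. Put
$$h(z)=h_{\varepsilon,r}(z)=r-r^{-1}\langle y-c,z-c\rangle_\varepsilon.$$
If $h(z)>0$, the segment $[y,z]$ enters the open ellipsoid. Hence $(y,h)$ is a cut, by Lemma 2.2. With $H=2\rho+\max_i\|x_i-c\|$, we have
$$h(c)\ge\rho,\qquad h(z)\ge r-\|z-c\|_\varepsilon\quad(z\in C),\qquad|h(x_i)|\le H.\tag{3.3}$$

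We claim that $\sigma(y)>0$. Otherwise all $\ell_i(y)$ vanish. Given $i$, choose $j$ with $M_{ij}>0$. Then $\ell_i>0$ on the segment $(y,x_j]$, so (2.2) and continuity give $f(y,x_i)\le0$. Convexity yields $f(y,c)\le0$, contrary to $h(c)>0$.

STEP 2. We show that $\sup_r\sigma(y_{\varepsilon,r})\to0$ as $\varepsilon\to0$.

If not, there are cuts $(y^\nu,h^\nu)$ from Step 1 with $y^\nu\to y\in\operatorname{aff}K$ and $\sigma(y)>0$. Consider sequences $w^\nu\in\widehat C$ which are combinations of $y^\nu,x_1,\dots,x_N$ with fixed nonnegative coefficients. They converge, and $h^\nu(w^\nu)$ is bounded by (3.3). Call such a sequence *good* if, for each $\tau>0$, there is $\eta>0$ such that, for all large $\nu$,
$$z\in\widehat C,\quad h^\nu(z)>\tau,\quad\max_i|\ell_i(z)|<\eta\quad\Longrightarrow\quad z\succ w^\nu.$$
By (D2), $y^\nu$ is good.

Suppose that $w^\nu$ is good and $e=\lim\ell_j(w^\nu)>0$. We check that $v^\nu=x_j+\delta w^\nu$ is good for every $\delta>0$. Given $\tau$, take $\eta$ corresponding to $w^\nu$ and $\tau/2$. Choose $\alpha>0$ with
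$$\alpha|h^\nu(v^\nu)|<\tau/2,\qquad\alpha|\ell_i(v^\nu)|<\eta/2\quad\text{for all } i,\nu.$$
Let $h^\nu(z)>\tau$ and $\max_i|\ell_i(z)|<\frac12\min\{\eta,\alpha\delta e\}$. For large $\nu$, the point $z'=z+\alpha v^\nu$ satisfies $z'\succ w^\nu$ and $\ell_j(z')>0$. Hence $z'\succ v^\nu$, and $z\succ v^\nu$ by (D4).

For small $\delta$, we also have $\lim\ell_i(v^\nu)>0$ for every arc $j\to i$. Starting from $y^\nu$ and using connectedness, we obtain, for every $j$, a good sequence $w_j^\nu$ with $\lim\ell_j(w_j^\nu)>0$.

Since $y\in\operatorname{aff}K$, we can write $\lim w_j^\nu=\sum_iE_{ij}x_i$. Write $c=\sum_j\xi_j^0x_j$ with all $\xi_j^0>0$, and put
$$\xi=(I+\delta E)^{-1}\xi^0,\qquad z^\nu=\sum_j\xi_j(x_j+\delta w_j^\nu).$$
For small $\delta$, all $\xi_j$ are positive and $h^\nu(z^\nu)=h^\nu(c)+O(\delta)>\rho/2$, uniformly in $\nu$. Fix such a $\delta$. Then $z^\nu\to c$, so $\ell_i(z^\nu)\to0$ for all $i$. Goodness gives $z^\nu\succ x_j+\delta w_j^\nu$ for all $j$ and large $\nu$. By (D3), $z^\nu\succ z^\nu$, which is impossible.

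STEP 3. We select two radii, by a point-selection device familiar from blow-up arguments.

Put
$$\varphi_\varepsilon(r)=\max_i\frac{\ell_i(y_{\varepsilon,r})}{|h_{\varepsilon,r}(x_i)|+\rho/2}.$$
By (3.3), this lies between two fixed positive multiples of $\sigma(y_{\varepsilon,r})$. Given $\nu\ge1$, use Step 2 to choose $\varepsilon$ with $\nu(\nu+1)\sup\varphi_\varepsilon\le\rho$. Set $r_0=2\rho$ and $r_{l+1}=r_l-\nu\varphi_\varepsilon(r_l)$.

If each of $\varphi_\varepsilon(r_1),\dots,\varphi_\varepsilon(r_l)$ exceeds its predecessor by a factor greater than $1+1/\nu$, then $\sum_{i\le l}\varphi_\varepsilon(r_i)\le(\nu+1)\sup\varphi_\varepsilon$, and so $r_{l+1}\ge\rho$. Since $\varphi_\varepsilon$ is positive and bounded, this growth must stop. Thus there are $r_l,r_{l+1}\in[\rho,2\rho]$ with
$$\varphi_\varepsilon(r_{l+1})\le(1+1/\nu)\varphi_\varepsilon(r_l).$$

Let $(a^\nu,h^\nu)$ and $(b^\nu,\tilde h^\nu)$ be the cuts at $r_l$ and $r_{l+1}$, and put $\varphi^\nu=\varphi_\varepsilon(r_l)$. By (3.3),
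$$h^\nu(b^\nu)\ge\nu\varphi^\nu,\qquad\tilde h^\nu(a^\nu)\ge-\nu\varphi^\nu.\tag{3.4}$$
By (3.2) and (3.3), after passing to a subsequence, the finite limits
$$\alpha_i=\lim\frac{\ell_i(a^\nu)}{\varphi^\nu},\quad\beta_i=\lim\frac{\ell_i(b^\nu)}{\varphi^\nu},\quad h_i=\lim h^\nu(x_i),\quad\tilde h_i=\lim\tilde h^\nu(x_i)$$
exist. For some index $p$ and every $j$, they satisfy
$$\alpha_p=|h_p|+\rho/2,\qquad\beta_j\le|\tilde h_j|+\rho/2,\qquad\sum_i\mu_i\beta_i\ge0.\tag{3.5}$$
By (D5), $\beta_j\le0$ whenever $\tilde h_j>0$.

STEP 4. We apply Lemma 3.2.

Give each arc $l\to i$ the cost $|M_{li}|/M_{il}$, and give a walk the product of the costs of its arcs. Let $\tilde h_j>0$, and take any walk $W$ from $p$ to $j$. Apply Lemma 3.2 to $(a^\nu/\varphi^\nu,h^\nu)$, the cuts along $W$, and $(b^\nu/\varphi^\nu,\tilde h^\nu)$. By (3.4), we may take $\theta=1$. Since $\alpha_p>|h_p|$, we get
$$\tilde h_j\le|\beta_j|\operatorname{cost}(W).\tag{3.6}$$

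In the skew case, all costs equal $1$. Then (3.5) and (3.6) give $\beta_j\le-\tilde h_j+\rho/2$ for every $j$. Consequently,
$$0\le\sum_j\mu_j\beta_j\le-\lim\tilde h^\nu(c)+\rho/2\le-\rho/2,$$
a contradiction.

Now suppose that the system is not skew. Since $\tilde h^\nu(c)\ge\rho$, some $\tilde h_j$ is positive. Let $q_i$ be the infimum of the costs of walks from $p$ to $i$. By (3.6), $q_j>0$. Every walk to $i$ can be continued by a fixed walk to $j$, so $0<q_i<\infty$ for all $i$.

For an arc $l\to i$, we have $q_i\le q_l|M_{li}|/M_{il}$, and $M_{li}\le0$ by (D5). Hence
$$q_iM_{il}+q_lM_{li}\le0.$$
This also holds when no arc joins $i$ and $l$. On the other hand, balance gives
$$\sum_{i,l}\frac{\mu_i\mu_l}{q_iq_l}\,(q_iM_{il}+q_lM_{li})=2\sum_l\frac{\mu_l}{q_l}\sum_i\mu_i\ell_i(x_l)\ge0.$$
So every term vanishes, and the system is skew with $g_i=1/q_i$. This contradiction finishes the proof. □

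For variational inequalities, a nonzero derivative places us in the skew case, where formula (3.1) applies.

**Proposition 3.1.** *Let a system support $f(x,y)=\langle F(x),y-x\rangle$, where $f\in\mathscr E(C)$. Let $V$ be the direction space of $\operatorname{aff}K$. If $F$ is differentiable at some $c\in Z\cap\operatorname{ri}K$ and $A=P_VF'(c)|_V\ne0$, then the system is skew.*

*Proof.* Pseudomonotonicity gives $f(c,x_i)\le0$ for all $i$, so $P_VF(c)=0$. Hence $f(y,c)\le0$ on $K$, and $\langle Au,u\rangle\ge0$ on $V$.

Write $\ell_i(c+u)=\langle v_i,u\rangle$ for $u\in V$, with $v_i\in V$. If $\langle v_i,u\rangle\ge0$, then $f(c+tu,x_i)\le0$ for small $t>0$, so $\langle Au,x_i-c\rangle\le0$. Therefore $A^\top(x_i-c)=-q_iv_i$ for some $q_i\ge0$.

The nonnegative form $\langle Au,u\rangle$ thus vanishes at the vectors $x_i-c$, which span $V$. So $A$ is skew-symmetric, and so is the matrix $q_iM_{ij}=\langle A(x_i-c),x_j-c\rangle$. If one $q_i$ were zero, connectedness would make all of them zero, and then $A=0$. □

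## 4. The Iterative Algorithm and its Convergence Analysis

**Assumption 4.1.**

(B1) For $i=1,2$, $f_i(x,x)=0$ and $f_i(x,\cdot)$ is convex for every $x\in C$.

(B2) For some $\tau\in(0,1]$, both $f_i$ are $\tau$-Hölder continuous on bounded subsets of $C\times C$.

(B3) The sum $f=f_1+f_2$ is pseudomonotone.

(B4) $\lambda_k\in(0,1)$, $\lambda_k\to0$, and $\sum_k\lambda_k=\infty$.

The iterates carry information about a bifunction $g$ on a set $Q$ through the inequalities
$$d_\psi(y,x^{j+1})\le d_\psi(y,x^j)+2\lambda_j\big(g(x^j,y)+\varepsilon_j\big),\quad\forall y\in Q.\tag{4.1}$$
Given $x^0,\dots,x^k$, put
$$Q_k=\Big\{y\in C:\|y\|\le1+\big\lceil\max_{j\le k}\|x^j\|\big\rceil\Big\}.$$
For an integer $R\ge1$, let $\mathscr F(R,k)$ consist of those $g\in\mathscr E(Q_k)$ which are $(1/R)$-Hölder continuous with constant $R$ and satisfy (4.1) on $Q_k$ for all $j<k$, with $\varepsilon_j=R\lambda_j^{1/R}$. A point $z\in\operatorname{conv}\{x^0,\dots,x^k\}$ is *$R$-certified* if
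$$g(z,y)\ge-1/R,\quad\forall g\in\mathscr F(R,k),\ \forall y\in Q_k.$$

---

**Algorithm 1** Sequential Bregman Splitting with Certified Averages

**Step 0:** Take $x^0\in C$ and set $k=0$.

**Step 1:** Let $R_k$ be the largest integer $R\le k$ for which an $R$-certified point exists, and let $z^k$ be such a point. If there is none, set $z^k=x^k$.

**Step 2:** Compute $y^k$ and $x^{k+1}$ by (1.2). Increase $k$ by one and return to Step 1.

---

Step 1 uses only $C$, $\psi$, the steps, and $x^0,\dots,x^k$. It uses neither the bifunctions nor their Hölder constants, and it does not affect the iterates.

Call $g$ *compatible* with $\{x^k\}$ on $Q$ if (4.1) holds for all $j$, with some nonnegative sequence $\varepsilon_j\to0$. The next lemma is a local form of [4, Lemma 3.1].

**Lemma 4.1.** *Under Assumption 4.1, let the sequence $\{x^k\}$ generated by (1.2) lie in a compact convex set $Q\subset C$. Then $f$ satisfies (4.1) with $\varepsilon_j=B\lambda_j^{\tau/(2-\tau)}$ for some constant $B$.*

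*Proof.* For some constant $L$, the first objective in (1.2) is at least $\frac\beta4r^2-L\lambda_kr^\tau$ when $\|y-x^k\|=r\le1$. This objective is convex and vanishes at $x^k$. Hence $\|y^k-x^k\|=O(\lambda_k^{1/(2-\tau)})$ as $k\to\infty$. The same argument bounds $\|x^{k+1}-y^k\|$.

Adding (2.3) for the two steps gives (4.1), with the error term
$$f_2(y^k,y)-f_2(x^k,y)-f_1(x^k,y^k)-f_2(y^k,x^{k+1}).$$
By (B1) and (B2), this is $O(\lambda_k^{\tau/(2-\tau)})$, uniformly for $y\in Q$. □

**Lemma 4.2.** *Assume (B4). Let $\{x^k\}$ lie in a compact convex set $Q\subset C$, and suppose that some continuous bifunction is compatible with it on $Q$. Then there is a system on $Q$, whose points are cluster points of $\{x^k\}$, which supports every continuous compatible bifunction.*

*Proof.* By restricting to $\operatorname{aff}Q$, we may assume that $Q$ has nonempty interior.

STEP 1. We find a recurrent limit curve.

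Put $t_k=2\sum_{j<k}\lambda_j$, and let $X$ be the piecewise linear curve with $X(t_k)=x^k$. Summing (4.1) from $j$ to $k-1$ with $y=x^j$ gives $\|x^k-x^j\|^2=O(t_k-t_j)$. So $X$ is uniformly continuous.

By the Arzelà–Ascoli theorem, the locally uniform limits of $X(s+\cdot)$ along sequences $s\to\infty$ form a nonempty compact set of curves on $[0,\infty)$, invariant under forward shifts. Take $\gamma$ in a minimal closed invariant subset. Then
$$\gamma(s_\nu+\cdot)\to\gamma\quad\text{for some } s_\nu\to\infty.\tag{4.2}$$
The values of $\gamma$ are cluster points of $\{x^k\}$. For every continuous compatible $g$, passing to the limit in sums of (4.1) gives
$$d_\psi(y,\gamma(t))-d_\psi(y,\gamma(s))\le\int_s^tg(\gamma(r),y)\,dr,\quad s\le t,\ y\in Q.\tag{4.3}$$

STEP 2. We obtain affine minorants.

The function $a_t=d_\psi(\cdot,\gamma(t))-\psi$ is affine and depends continuously on $t$. By (4.3), there is $B$ such that $a_t(y)-Bt$ is nonincreasing for every $y\in Q$. Evaluating at the vertices of a simplex in $Q$, we see that $t\mapsto a_t$ has locally bounded variation. Its derivative $\ell_t$ exists on a set $D\subset(0,\infty)$ of full measure and is locally integrable. The same monotonicity gives
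$$e_{s,t}:=a_t-a_s-\int_s^t\ell_r\,dr\le0\quad\text{on } Q,\qquad s\le t.\tag{4.4}$$

For $t\in D$, (4.3) gives $\ell_t\le g(\gamma(t),\cdot)$ on $Q$. Also $\ell_t(\gamma(t))=0$, because $r\mapsto a_r(\gamma(t))$ is minimal at $r=t$. If some $\ell_t$ is identically zero, then $(\gamma(t),0,1)$ is the required system. Assume from now on that this does not happen.

For $t\in D$, the curve $\vartheta=\nabla\psi\circ\gamma$ then has the derivative $\vartheta'(t)=-\nabla\ell_t\ne0$. Put $u_h=\gamma(t)-\gamma(t-h)$. Since $\nabla\psi$ is Lipschitz on $Q$, we have $\liminf_{h\downarrow0}\|u_h\|/h>0$. Strong convexity now yields, for small $h>0$,
$$\ell_t(\gamma(t-h))=\langle\vartheta'(t),u_h\rangle\ge\|u_h\|\big(\beta\|u_h\|/h-o(1)\big)>0.\tag{4.5}$$
In particular, $\gamma$ is not constant on any nondegenerate interval.

STEP 3. We prove connectedness.

For $s,t\in D$, draw an arc $s\to t$ if $\ell_t(\gamma(s))>0$. First let $s<t$, and let $b$ be the supremum of the times in $D\cap[s,t]$ reachable from $s$, including $s$ itself.

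If $b<t$, choose $b'\in(b,t)$ with $\gamma(b')\ne\gamma(b)$. By (4.4),
$$0<d_\psi(\gamma(b),\gamma(b'))\le\int_b^{b'}\ell_r(\gamma(b))\,dr.$$
So $\ell_r(\gamma(b))>0$ for some $r\in D\cap(b,b')$. By continuity of $\gamma$, this $r$ is reachable, contrary to the definition of $b$. Thus $b=t$, and $t$ is reachable by (4.5).

For arbitrary $s,t\in D$, (4.2) and (4.5) provide $s'\in D$ with $s'>s$ and $s'\to t$. Hence every time in $D$ is reachable from every other.

STEP 4. We prove balance.

Let $P$ be the convex cone generated by all $\ell_t$ and $e_{s,t}$ in the finite-dimensional space of affine functions. Suppose that a linear functional $\Phi$ is nonpositive on $P$. Then $\Phi(a_t)$ is nonincreasing, and so it is constant by (4.2). It follows that $\Phi$ vanishes on all generators of $P$. By the supporting hyperplane theorem, $P$ is a linear subspace.

Choose finitely many of these generators which generate $P$ as a cone. By Step 3, there is a nonempty finite set $I\subset D$, with strongly connected graph, which contains the times of all the chosen $\ell_t$. Express $-\sum_{t\in I}\ell_t\in P$ in terms of the chosen generators. This gives numbers $\mu_t\ge1$ such that $-\sum_{t\in I}\mu_t\ell_t$ is a nonnegative combination of functions $e_{s,t}$. By (4.4), $(\gamma(t),\ell_t,\mu_t)_{t\in I}$ is balanced. □

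**Theorem 4.1.** *Under Assumptions 2.1 and 4.1, let $\{x^k\}\subset C$ be a bounded sequence generated by (1.2). There is a point $c$ in the convex hull of its cluster points such that $c\in S(f_1+f_2,C)$ for every pair $(f_1,f_2)$ which satisfies Assumption 4.1 and generates this sequence with the same $\psi$ and $\{\lambda_k\}$.*

*Proof.* The sets $Q_k$ are eventually equal to one compact set $Q$. By Lemma 4.1, the sum of each such pair is compatible on $Q$. Let $c$ be a center of the system in Lemma 4.2. Theorem 3.1 gives
$$c\in S(g,Q)\quad\text{for every compatible } g\in\overline{\mathscr E}(Q).\tag{4.6}$$
The point $c$ lies in the interior of the ball defining $Q$. By convexity in the second argument, it solves each of the original problems on $C$. □

**Theorem 4.2.** *Under Assumptions 2.1 and 4.1, suppose that the sequence $\{x^k\}$ of Algorithm 1 is bounded. Then $S(f,C)\neq\emptyset$, $R_k\to\infty$, and*
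$$\operatorname{dist}\big(z^k,S(f,C)\big)\to0.$$
*In particular, if EP (1.1) has only one solution, then $z^k$ converges to it.*

*Proof.* Let $Q$ and $c$ be as in the preceding proof. Choose $c^k\in\operatorname{conv}\{x^0,\dots,x^k\}$ with $c^k\to c$.

Fix $R$. We claim that $c^k$ is $R$-certified for all large $k$. Otherwise, along a subsequence, there are $g_k\in\mathscr F(R,k)$ and $v^k\in Q$ with $g_k(c^k,v^k)<-1/R$. The $g_k$ are equicontinuous and vanish on the diagonal. Passing to a further subsequence, $v^k\to v$ and $g_k\to g\in\overline{\mathscr E}(Q)$ uniformly. The limit satisfies (4.1) for every $j$, with $\varepsilon_j=R\lambda_j^{1/R}\to0$, so it is compatible. But $g(c,v)\le-1/R$, contrary to (4.6). This proves the claim, and hence $R_k\to\infty$.

By (B2) and Lemma 4.1, there is $R_0$ such that $f|_{Q\times Q}\in\mathscr F(R,k)$ whenever $R\ge R_0$ and $Q_k=Q$. Therefore, for all large $k$,
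$$f(z^k,y)\ge-1/R_k,\quad\forall y\in Q.$$
Every cluster point of the bounded sequence $\{z^k\}$ thus belongs to $S(f,Q)$. It lies in the interior of the ball defining $Q$, so it belongs to $S(f,C)$. □

**Remark 4.1.** Boundedness is automatic if $C$ is bounded. It also holds if $S(f,C)\ne\emptyset$, the Hölder constants are global, and $\sum_k\lambda_k^{2/(2-\tau)}<\infty$. This is Step 1 of the proof of [4, Theorem 3.1], which does not use concavity.

Taking $f_2=0$ gives the following statement for mirror descent.

**Corollary 4.1.** *Let $C$ be compact, and assume Assumption 2.1 and (B4). Let $F:C\to\mathbb R^n$ be Hölder continuous and pseudomonotone, and let*
$$x^{k+1}=\operatorname*{argmin}_{y\in C}\big\{\lambda_k\langle F(x^k),y\rangle+\tfrac12d_\psi(y,x^k)\big\},\qquad x^0\in C.$$
*Then the distance from the averages $z^k$ of Algorithm 1 to the solution set of the variational inequality tends to zero.*

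## 5. Examples

Let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$.

**Example 5.1.** *The weights in (1.3) must be changed.* Let $C$ be the unit disc, $\psi=\|\cdot\|^2$, $f_2=0$, and
$$f_1(x,y)=\frac{\langle Jx,y\rangle}{2+x_1}.$$
Conditions (B1)–(B3) hold, and $0$ is the only solution. Take any steps satisfying (B4) and $\|x^0\|=1$. Then $x^k=(\cos\phi_k,\sin\phi_k)$, where
$$\phi_k-\phi_{k+1}=\arctan\frac{\lambda_k}{2+\cos\phi_k}.$$
Riemann sums over successive revolutions show that the averages (1.3) converge to
$$\frac1{4\pi}\int_0^{2\pi}(2+\cos\phi)(\cos\phi,\sin\phi)\,d\phi=\big(\tfrac14,0\big),$$
which is not a solution.

**Example 5.2.** *Distances to a cycle do not single out the solution.* Let $C$ be the ball of radius $2$ about the origin in $\mathbb R^4$, with coordinates $(u,v,h,s)$. Put
$$\psi=\tfrac12\big(u^2+v^2+(h-\delta(2u^2-1))^2+s^2\big)-\delta suv,\qquad F=\frac{(v,-u,-s,h)}{3+h}.$$
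For small $\delta>0$, Assumption 2.1 holds. The map $F$ is pseudomonotone, and $0$ is the only solution. The curve
$$\gamma=(\cos\phi,\sin\phi,\delta\cos2\phi,0),\qquad\dot\phi=\frac1{3+\delta\cos2\phi},$$
solves $\frac d{dt}\nabla\psi(\gamma)=-F(\gamma)$, so it satisfies (4.3) with equality.

Every point $(0,0,h,0)$ with $|h|\le\delta$ lies in the convex hull of the curve and has constant Bregman distance to its points. The time average of $\gamma$ is $(0,0,\delta^2/6,0)$. The gradient of $\psi$ vanishes at $(0,0,-\delta,0)$, and $\nabla\psi(\gamma)$ has mean zero with respect to $\phi$. So this point minimizes the mean of $d_\psi(\cdot,\gamma)$ over $\phi$, and hence also its maximum. Thus neither the time average nor the Bregman–Chebyshev center is a solution.

The four points $x_i$ with $\phi\in\{0,\pi/2,\pi,3\pi/2\}$ form a system, with $\ell_i=\langle F(x_i),\cdot\rangle$ and $\mu_i=3+h(x_i)$. Its set $Z$ is the whole segment above. It is skew with $g_i=1/\mu_i$, and (3.1) selects the solution $0$.

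**Example 5.3.** *Connectedness cannot be omitted.* On $C=[-1,1]^2$, for $|p|<1$, let
$$F_p(x)=\frac{J(x-pe_1)}{1-px_1}.$$
Each $F_p$ is pseudomonotone, with the unique solution $pe_1$, and $F_p(\pm e_1)=\pm e_2$. The two pairs $(\pm e_1,\ y\mapsto\pm y_2)$, with equal weights, are balanced and support all these problems. Their graph has no arcs, and the problems have no common solution.
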